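# The Price of Partial Pooling: Tight Regret Bounds for IntelligentPooling

Claude

*Autonomous unpublished manuscript*

## Abstract

IntelligentPooling is a Thompson sampling algorithm for mobile health that shares data among $N$ users through a mixed effects model. With fixed variance components and an inflated posterior, its regret after $T$ binary decisions with $d$ features is known to be $\tilde O(dN\sqrt T)$. We show that this bound is tight up to logarithmic factors.

Consider isotropic variance components with intraclass correlation $\gamma<1$, and let $D=1+(N-1)\gamma$ be the design effect. For $d\ge3$ and polynomial to stretched exponential horizons, every inflation rule that ignores the current context has worst-case regret $\tilde\Omega(d\sqrt{DNT})$. When contexts may depend on past rewards, this holds even if all users are identical, and for such users we prove a matching upper bound. Partial pooling can therefore be polynomially worse than both complete pooling and no pooling.

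We also study the algorithm's empirical Bayes step. When effects are small and updates follow each round of decisions, this step can stop all treatment, with constant probability, on data drawn from the algorithm's own model. All results concern unclipped treatment probabilities.

## 1 Introduction

A mobile health (mHealth) study observes many users, each for a short time. A bandit algorithm can fit one model to everyone (Complete) or one model to each user (Person-Specific). Tomkins, Liao, Klasnja and Murphy [17] proposed IntelligentPooling as a compromise. It writes each user's weight vector as a population term plus a random effect, and it selects treatments by Thompson sampling.

Their Theorem 1 bounds the regret by $\tilde O(dN\sqrt T)$. This is a factor $\sqrt N$ larger than the standard bound for Person-Specific. Since partial pooling interpolates between the two simpler methods, one would expect a sharper analysis to remove this factor. We show that no analysis can.

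### 1.1 Challenges

The analysis in [17] multiplies the posterior standard deviation by roughly $\sqrt{dN}$. A lower bound for this one choice would show only that the algorithm was tuned cautiously. We must also rule out smaller inflation, including inflation chosen from the data.

A second challenge is that users interact only through a $d$-dimensional population mean. Existing counterexamples for Thompson sampling build up a bias across many coordinates of the feature vector. Here $d$ may be as small as 3, so the bias must build up across users.

Finally, the deployed algorithm estimates its variance components by empirical Bayes, a step which the regret analysis in [17] leaves out. This step needs a separate argument.

### 1.2 Contributions

- *A lower bound with identical users.* For isotropic priors and the horizons in Theorem 1, no inflation rule that ignores the current context avoids regret $\tilde\Omega(d\sqrt{DNT})$. The contexts in this example depend on past rewards.
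- *A lower bound with exogenous contexts.* For heterogeneous users with weights of norm at most $B$, deterministic inflation schedules incur $\tilde\Omega(B\sqrt{dDNT})$ on contexts fixed in advance, over a similar range of horizons (Theorem 2).
- *A matching upper bound and a repair.* For $\gamma\le1/2$ these bounds are tight up to logarithms, and projecting the estimated population mean onto a ball removes the factor $\sqrt D$ (Theorem 3).
- *Two failures of empirical Bayes.* Under a correct model with small effects, the uninflated algorithm can stop treating after one round (Theorem 4). In the worst case, every deterministic inflation schedule has nearly linear regret (Theorem 5).

Section 2 reviews related work. Section 3 treats fixed variance components and Section 4 treats empirical Bayes. Section 5 lists limitations. Proofs are in the appendices.

## 2 Related Work

### 2.1 Connections to lower bounds for Thompson sampling

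Frequentist analyses of linear Thompson sampling inflate the posterior [2, 3]. Hamidi and Bayati [7] showed that the uninflated algorithm can have linear regret for a time exponential in $d$. They combine many slightly biased blocks, and then offer a choice between an underestimated action and an uninformative one. We borrow this plan. Lattimore [13] proved lower bounds for linear regression with adaptive covariates, and Jaiswal et al. [10] give a regret lower bound that depends on the amount of posterior tempering. These works concern a single user. In our examples the growth with $N$ is caused by pooling, and it disappears at both $\gamma=0$ and, for identical users, $\gamma=1$.

### 2.2 Connections to multi-user bandits

The proof in [17] follows the analysis of graph-based pooling by Vaswani et al. [18]. Hong et al. [8] bound the Bayes regret of hierarchical Thompson sampling when the covariances are known. Huch et al. [9] give a frequentist bound for a clipped mixed effects algorithm, assuming that its precision matrices grow in every direction. Jiang and Zhu [11] split a user's estimation error into that user's noise and the error in the population mean. We use the same split. Their confidence width has a term linear in $N$.

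The closest upper bounds are those of Sessa et al. [16], who study the same kernel. In our notation, for $\gamma\le1/2$ and up to logarithms, the noise term in their width is $\sqrt{d\min\{N,1+N^2\gamma\}}$. Lemma 3 reduces this to $\sqrt{d(1+N\gamma)}$, which saves a factor $\sqrt N$ at $\gamma=1/N$. Lemma 1 shows that the new order is attained.

### 2.3 Connections to mixed effects models

The quantity $D$ is Kish's design effect [12]. It is well known that random effects estimators are biased when covariates are correlated with the random effects [14], and Theorem 2 exploits this. Qian et al. [15] discuss the difficulties that outcome-dependent covariates cause for mixed models in mHealth. Variance estimates equal to zero are also familiar [6]. Bastani et al. [4] widen an estimated prior covariance in order to preserve exploration, and Theorem 4 shows what can happen without such a safeguard.

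## 3 The Price of Partial Pooling

### 3.1 Problem formulation

At time $t\le T$ the environment presents a user $i(t)\in[N]$ and a context. The context determines feature vectors $\phi_{t,0},\phi_{t,1}\in\mathbb R^d$ of norm at most 1, and it may depend on the history. The algorithm chooses $A_t\in\{0,1\}$ and observes
$$R_t=\phi_{t,A_t}^\top w_{i(t)}+\epsilon_t,$$
where $\epsilon_t\sim\mathcal N(0,1)$ is independent of the past. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_a\phi_{t,a}^\top w_{i(t)}-\phi_{t,A_t}^\top w_{i(t)}\Big).$$
In our lower bounds each user has $n$ decision times, so $T=Nn$. Unless stated otherwise, users take turns, and a *round* consists of one decision for each user. We write $c,C$ for positive absolute constants, $\Phi$ for the standard normal distribution function, and $\|x\|_A^2=x^\top Ax$.

### 3.2 The algorithm

IntelligentPooling uses the working model $w_i=w_{pop}+u_i$, with independent $w_{pop}\sim\mathcal N(0,\Sigma_w)$ and $u_i\sim\mathcal N(0,\Sigma_u)$. In this section it uses the correct noise variance, updates after every decision, and has
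$$\Sigma_w=\gamma I,\qquad\Sigma_u=(1-\gamma)I,\qquad D=1+(N-1)\gamma .$$
Person-Specific is the case $\gamma=0$ and Complete is the case $\gamma=1$.

Let $\mathcal N(\hat w_i,\Sigma_i)$ be the current posterior of $w_i$, as in Section 3.4 of [17]. The algorithm acts greedily on a draw from $\mathcal N(\hat w_i,v_t^2\Sigma_i)$, where $i=i(t)$. Put $x_t=\phi_{t,1}-\phi_{t,0}$. When $x_t\ne0$, the rule is equivalent to
$$A_t=1\iff\Lambda_t+v_tZ_t>0,\qquad\Lambda_t=\frac{x_t^\top\hat w_i}{\|x_t\|_{\Sigma_i}},\tag{1}$$
with independent $Z_t\sim\mathcal N(0,1)$.

An *inflation rule* chooses $v_t>0$ as any function of $d,N,T,\gamma$, the history and the current user, but not of the current context. A *schedule* is a deterministic sequence $(v_t)$. The choice analyzed in [17] and the uninflated choice $v_t=1$ are both schedules.

### 3.3 Intuition for the lower bound

Suppose the users are identical. A user who happens to have a high reward is assigned a positive random effect. The next reward regresses to the mean, and so falls short of the model's prediction. If the context records the sign of the previous reward, these errors can be given the same sign for all users.

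Now let one further coefficient enter each of these observations with a small weight $\varepsilon$. The model attributes part of each shortfall to this coefficient. For constant $\gamma$, after about $dN$ such observations, its population estimate is roughly
$$-\frac{\varepsilon dN}{1+\varepsilon^2dN}.$$
At $\varepsilon=1/\sqrt{dN}$ this has order $-\sqrt{dN}$, while the posterior standard deviation is at most 1. With much less inflation than $\sqrt{dN}$, the algorithm never tries a treatment governed by this coefficient. With that much inflation, it explores too much elsewhere.

### 3.4 Regret

**Theorem 1 (identical users).** *Let $\gamma\in[0,1)$, $d\ge3$, $n\ge Cd/(1-\gamma)^2$ and $dD\ge C\log^2T$. For every inflation rule there is an environment in which all users share one weight vector $w$, with $\|w\|^2\le d^3D/n$, and with probability at least $1-4/T$,*
$$\mathcal R(T)\ge c\,d\sqrt{DNT/\log T}.$$

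**Theorem 2 (heterogeneous users).** *Let $\gamma\in[0,1)$, $d\ge3$ and let $N$ be even. Suppose $n\ge\max\{Cd/(1-\gamma)^2,\,d^2D\}$ and $B^2D\ge C\log^2T$. For every inflation rule there is an environment with $\max_i\|w_i\|\le B$ in which, with probability at least $1-4/T$,*
$$\mathcal R(T)\ge c\,B\sqrt{dDNT/\log T}.$$
*If the rule is a schedule, all contexts are fixed in advance.*

For the repair in the next theorem, let $\hat\mu$ be the posterior mean of $w_{pop}$ and put $b=1-\gamma$. Summing over the past observations of user $i$, we have
$$V_i=\frac Ib+\sum\phi\phi^\top,\qquad\hat w_i=V_i^{-1}\Big(\sum\phi R+\frac{\hat\mu}{b}\Big).\tag{2}$$

**Theorem 3 (upper bound).** *Let $T\ge\max\{N,3\}$, $\max_i\|w_i\|\le B$ and $\rho^2=d\log(1+T)+4\log T$. Suppose that $\gamma\le1/2$, or that $\gamma<1$ and the users are identical. Then $v_t=4\sqrt D(\rho+B)$ gives*
$$\mathbb E\,\mathcal R(T)\le C(B+\sqrt d)\sqrt{dDNT}\,\log^{3/2}T .$$
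*If $\gamma\le1/2$ and $\hat\mu$ in (2) is replaced by its projection onto the ball of radius $B$, the statement holds with $D$ replaced by 1 in both the inflation and the bound.*

**Remark.** Take $\gamma\le1/2$, $B\ge1$, $d\ge3$, even $N$, $n\ge Cd^3D$ and $(B^2+d)D\ge C\log^2T$. The three theorems show that the worst-case expected regret under the best inflation rule is
$$\tilde\Theta\big((B+\sqrt d)\sqrt{dDNT}\big).$$

Now fix any $\gamma\in(0,1)$, so that $D\ge\gamma N$. In the environment of Theorem 1 with $n\ge d^3D$, the three methods compare as follows.

| Method | Expected regret |
|---|---|
| Complete, tuned | $\tilde O(d\sqrt T)$ |
| Person-Specific, tuned | $\tilde O(d\sqrt{NT})$ |
| IntelligentPooling, with the given inflation rule | $\tilde\Omega(dN\sqrt T)$ |

The first two rows are Theorem 3 with $N=1$ and with $\gamma=0$. The last row matches Theorem 1 of [17]. The proof in [17] normalizes the stacked vector $(w_1,\dots,w_N)$ to have norm at most 1, and our example satisfies this once $n\ge d^3DN$.

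## 4 Empirical Bayes

One might hope that learning the variance components removes the difficulty. We show that it introduces a different one. Take $d=1$ and a fixed prior $w_{pop}\sim\mathcal N(0,\sigma_w^2)$. As in Algorithm 1 of [17], each update maximizes the marginal likelihood over the random effect variance $\sigma_u^2\ge0$ and the noise variance $\sigma^2>0$.

Our first example has no contexts and no misspecification. The feature is the treatment indicator, $\phi_{t,a}=a$. The weights are drawn from the working model with $\sigma_w=\sigma_u=\tau:=N^{-1/4}$. The algorithm starts from the true hyper-parameters, uses $v_t=1$, and updates at the end of each round.

**Theorem 4 (correct model).** *In this example, let $N\ge C$ and $T\le\exp(\sqrt N/800)$. With probability at least $c$, no user is treated after the first round and $\mathcal R(T)\ge\tau T/120$. If the hyper-parameters are instead held at their true values, the Bayes regret is at most $C\sqrt{NT\log T}$.*

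The policy that never treats has Bayes regret $\tau T/\sqrt\pi$, so empirical Bayes improves on it by at most a constant factor. The reason is that one round can locate the population mean but cannot detect the heterogeneity. Once $\hat\sigma_u^2=0$, a negative mean stops all treatment, and no further evidence of heterogeneity arrives.

**Theorem 5 (every schedule).** *Let $\sigma_w=1$ and update after every decision. Let $N\ge C$ and $n\ge C\log^2T$ be even. For every schedule there is an environment with $|w_i|\le1$, with contexts and user order fixed in advance, in which $\mathbb E\,\mathcal R(T)\ge cT/\sqrt{\log T}$.*

Thus the regret bound of [17] does not extend from fixed to estimated hyper-parameters.

## 5 Limitations

Our constants are not optimized, and the theorems say nothing about studies of the size simulated in [17]. Those simulations also use action-centered features and clip the treatment probabilities. We study the general algorithm without clipping, and our examples rely on treatment probabilities near zero. They can be read as an argument for clipping.

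Theorems 1–3 use isotropic covariances. The lower bounds do not cover inflation that depends on the current context. The projection in Theorem 3 recovers the worst-case rate of Person-Specific but does not improve on it.

## 6 Conclusion

In the regimes above, partial pooling multiplies the worst-case regret of tuned Thompson sampling by the square root of the design effect. Hence the rate $dN\sqrt T$ can be improved only by changing the algorithm or restricting the environment. Bounding the estimated population mean is one change that suffices. Estimating the variance components by maximum marginal likelihood is not.

## A Regret Bounds

### A.1 Proof of Theorems 1 and 2

Put $r=\lceil1/b\rceil$ and $m=\lfloor(d-1)/2\rfloor\ge d/4$. Let $e_0,\dots,e_m,f_1,\dots,f_m$ be distinct coordinate vectors. Set $h=\sqrt{mD}/41$ for Theorem 1 and $h=B\sqrt D/32$ for Theorem 2. Define
$$v_*=\frac{h}{2\sqrt{\log T}},\qquad\Delta=v_*\sqrt{m/n},\qquad w=\Delta(e_0+f_1+\dots+f_m).$$
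If $C$ is large enough, then $T$ is large, $h\ge5\log T$, $n\ge8mr^2$ and $\Delta\le h$.

For Theorem 1 take $w_i=w$. For Theorem 2 take $w_i=w-\frac B2s_ie_1$, where the signs $s_i\in\{\pm1\}$ sum to zero. Since $\|w\|^2\le d^2h^2/n$, the stated norm bounds hold.

**First stage.** Lemmas 1 and 2 construct a first stage of at most $2mr\le n/4$ rounds. Its features lie in the span of $e_0,\dots,e_m$ and do not depend on the action. With probability at least $1-1/T$ it ends with
$$e_0^\top\hat w_i\le-h\quad\text{for all }i.\tag{3}$$

**Second stage.** The environment evaluates $v_t$, which does not depend on the current context, and then presents one of two contexts.

- If $v_t\le v_*$, it presents a *trap*, $\phi_{t,a}=ae_0$. Action 0 costs $\Delta$.
- If $v_t>v_*$, it presents a *probe*, $\phi_{t,a}=(2a-1)f_j$. The index $j$ cycles through $1,\dots,m$ separately for each user. Action 0 costs $2\Delta$.

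For a schedule, this stage is fixed in advance. Both the prior and the likelihood factor between the $e$-coordinates and each coordinate $f_j$. We can therefore treat traps and probes separately.

**Traps.** An untreated trap has feature zero and leaves the posterior unchanged. Also $\|e_0\|_{\Sigma_i}\le1$. So under (3), every trap has $\Lambda_t\le-h$ until some trap is treated. With probability at least $1-1/T$, all $Z_t$ are at most $2\sqrt{\log T}$. By (1), no trap is then treated.

**Probes.** The signed reward $(2A_t-1)R_t$ is $\Delta$ plus conditionally standard normal noise. Put $L=\sqrt{6\log T}\le v_*$. With probability at least $1-1/T$, for all $i,j,k$, the first $k$ noise terms of user $i$ in direction $j$ sum to at most $L\sqrt k$. This is a union bound over at most $T^2$ events. Assume that it holds.

Fix $j$. Let $k_i$ and $\bar y_i$ be the current number and mean of the signed rewards of user $i$ in direction $j$. With $\lambda_i=k_i/(1+bk_i)$,
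$$f_j^\top\hat\mu=\frac{\gamma\sum_i\lambda_i\bar y_i}{1+\gamma\sum_i\lambda_i}\le\Delta+L .$$
For the current user put $k=k_i$ and $P=k+1/b\le2n/m$. By (2),
$$f_j^\top\hat w_i\le\Delta+\frac{L\sqrt k+L/b}{P}.$$
The posterior variance is at least its value $1/P$ conditional on $w_{pop}$. Hence, if $k\ge r^2$,
$$\Lambda_t\le\Delta\sqrt P+2L\le(\sqrt2+2)v_*<4v_t ,$$
and action 0 has probability at least $\Phi(-4)$. At most $Nmr^2\le T/8$ probes have $k<r^2$.

**Total regret.** Let $p_t$ be the conditional probability, given the history, that decision $t$ costs at least $\Delta$. With probability at least $1-3/T$, we have shown that $p_t\ge\Phi(-4)$ at $T/2$ or more times. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ the number of such costly decisions is at least $\sum_tp_t-\sqrt{2T\log T}$. Therefore, with probability at least $1-4/T$,
$$\mathcal R(T)\ge c\Delta T=\tfrac c2\,h\sqrt{mNT/\log T}.$$
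Substituting $h$ gives both theorems. ∎

### A.2 Proof of Theorem 3

We use Theorem 1 and Lemmas 10 and 11 of [1] in the following form. Let $\psi_t\in\mathbb R^p$ have norm at most 1 and be determined before $\epsilon_t$ is drawn. Let $W_t=\lambda I+\sum_{s\le t}\psi_s\psi_s^\top$ with $\lambda\ge1$. With probability at least $1-T^{-2}$, for all $t\le T$,
$$\Big\|\sum_{s\le t}\psi_s\epsilon_s\Big\|^2_{W_t^{-1}}\le p\log(1+T)+4\log T.\tag{4}$$
Moreover, $\sum_t\|\psi_t\|^2_{W_{t-1}^{-1}}\le2p\log(1+T)$ always holds.

Write $w_i=\sqrt\gamma\,\vartheta_0+\sqrt b\,\vartheta_i$. The working model is then a linear regression on $\vartheta\in\mathbb R^{d(N+1)}$ with prior $\mathcal N(0,I)$. Its feature $\psi_t$ has $\sqrt\gamma\,\phi_{t,A_t}$ in block 0 and $\sqrt b\,\phi_{t,A_t}$ in block $i(t)$. With $\lambda=1$ we have $\|\phi_{t,A_t}\|_{\Sigma_i}=\|\psi_t\|_{W_{t-1}^{-1}}$. By Cauchy–Schwarz,
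$$\sum_t\|\phi_{t,A_t}\|_{\Sigma_{i(t)}}\le2\sqrt{dNT\log(1+T)}.\tag{5}$$

Let $v$ be the constant inflation. Fix a time with $x_t\ne0$ at which the inequality of Lemma 3 holds. Write $g=|x_t^\top w_i|$ and $\sigma=\|x_t\|_{\Sigma_i}$, and suppose $g>0$. The probability $p$ of the wrong action satisfies
$$p\le\Phi\big(1-g/(v\sigma)\big).$$
In particular $1-p\ge\Phi(-1)>1/7$. Since $\sigma\le\|\phi_{t,0}\|_{\Sigma_i}+\|\phi_{t,1}\|_{\Sigma_i}$, averaging over the action gives
$$\mathbb E_t\|\phi_{t,A_t}\|_{\Sigma_i}\ge\min\{p,1-p\}\,\sigma\ge p\sigma/7 .$$
Either $g\le(1+2\sqrt{\log T})v\sigma$, or $p\le T^{-2}$. As $g\le2B$, the conditional expected regret satisfies
$$gp\le7(1+2\sqrt{\log T})\,v\,\mathbb E_t\|\phi_{t,A_t}\|_{\Sigma_i}+2B/T^2 .$$
Times at which the inequality of Lemma 3 fails contribute at most $4B$ in expectation. Summing and applying (5) gives $\mathbb E\,\mathcal R(T)\le Cv\sqrt{dNT}\log T$. This argument applies to both versions of the algorithm. ∎

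## B Supporting Lemmas

Lemmas 1 and 2 use the notation and hypotheses of Appendix A.1. Under the working model, any one coordinate of $(w_1,\dots,w_N)$ has covariance
$$K=bI+\gamma\mathbf 1\mathbf 1^\top .$$
This matrix has eigenvalue $D$ on $\mathbf 1$ and eigenvalue $b$ on $\mathbf 1^\perp$. Its rows $K_i$ satisfy $\|K_i\|_1=D$ and $\|K_i\|_2^2\le D$. Let $\theta\in\mathbb R^N$ collect the users' coefficients on $e_0$, and let $\hat\theta$ be its posterior mean.

**Lemma 1.** *Let $w_i=w$ for all $i$, and put $\varepsilon=1/(3\sqrt{mD})$. For $j=1,\dots,m$, run two blocks of $r$ rounds.*

1. *Give every user the feature $e_j$. Let $s_{ij}$ be the sign of the total reward of user $i$ in this block.*
2. *Give user $i$ the feature $\frac12s_{ij}e_j+\varepsilon r^{-1/2}e_0$.*

*Then (3) holds with $h=\sqrt{mD}/41$, with probability at least $1-CNe^{-cmD}\ge1-1/T$.*

*Proof.* Let $y_j,z_j\in\mathbb R^N$ be the users' reward totals in the two blocks, divided by $\sqrt r$. Put $s_j=(s_{ij})_i$ and $S_j=\operatorname{diag}(s_j)$. In truth, $z_j=\varepsilon\Delta\mathbf 1+\zeta_j$, and the vectors $y_j,\zeta_j$ are independent $\mathcal N(0,I)$.

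*Step 1: the posterior mean.* Let $\eta_j$ be $\sqrt r$ times the vector of coefficients on $e_j$. In the working model $\eta_j\sim\mathcal N(0,rK)$, and
$$y_j\sim\mathcal N(\eta_j,I),\qquad z_j\sim\mathcal N(\tfrac12S_j\eta_j+\varepsilon\theta,\,I).$$
Given $y_j$, we have $\eta_j\sim\mathcal N(\Pi y_j,\Pi)$, where $\Pi=rK(I+rK)^{-1}$. Integrating out $\eta_j$ gives
$$z_j-\tfrac12S_j\Pi y_j\sim\mathcal N\big(\varepsilon\theta,\ S_j(I+\Pi/4)S_j\big).$$
Define $U=(I+\Pi/4)^{-1}$, $Q=U\Pi$ and
$$H=\sum_jS_jUS_j,\qquad g=\sum_j\big(S_jUS_j\zeta_j-\tfrac12S_jQy_j\big).$$
The posterior mean solves $(K^{-1}+\varepsilon^2H)\hat\theta=\varepsilon g+\varepsilon^2\Delta H\mathbf 1$. Equivalently,
$$\hat\theta=\varepsilon Kg+\varepsilon^2KH(\Delta\mathbf 1-\hat\theta).\tag{6}$$

Since $rb\ge1$, the eigenvalues of $\Pi$ lie in $[\frac12,1]$. Those of $U$ lie in $[\frac45,\frac89]$, and those of $Q$ lie in $[\frac49,\frac45]$. Each of these matrices has the form $\alpha_2I+(\alpha_1-\alpha_2)\mathbf 1\mathbf 1^\top/N$, with $\alpha_1,\alpha_2$ in the stated interval. So the maximum absolute row sum of $U$ is at most $\frac89+(\frac89-\frac45)<1$. It follows that
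$$\|\varepsilon^2KH\|_{\infty\to\infty}\le\varepsilon^2Dm=\tfrac19.\tag{7}$$

*Step 2: the mean of the leading term.* We have $\mathbb E[s_{ij}y_{lj}]=\sqrt{2/\pi}$ if $l=i$, and it is zero otherwise. Let $q\ge\frac49$ be the common diagonal entry of $Q$. Then
$$\mathbb E[\varepsilon Kg]=-\kappa\mathbf 1,\qquad\kappa=\frac q6\sqrt{\frac{2mD}{\pi}}\ge\frac{\sqrt{mD}}{17}.$$

*Step 3: concentration.* Write $Q=q_2I+(q_1-q_2)\mathbf 1\mathbf 1^\top/N$ and $\bar y_j=\mathbf 1^\top y_j/N$. Then $(Kg)_i$ is the sum over $j$ of the independent variables
$$K_i^\top S_jUS_j\zeta_j\;-\;\frac{q_2}2\sum_lK_{il}|y_{lj}|\;-\;\frac{q_1-q_2}2\,(K_i^\top s_j)\,\bar y_j .$$
Given $y_j$, the first term is centered Gaussian with variance at most $D$. The second term, after centering, has sub-Gaussian norm at most $C\sqrt D$. The third is a product of variables with sub-Gaussian norms at most $C\sqrt D$ and $C/\sqrt N$. As $D\le N$, its sub-exponential norm is at most $C$ [5, Lemma 2.7.7].

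Apply Hoeffding's inequality to the first two sums over $j$, and Bernstein's inequality to the third [5, Theorems 2.6.2 and 2.8.1]. This gives
$$\Pr\big(|(Kg)_i-\mathbb E(Kg)_i|>x\big)\le4e^{-cx^2/(mD)}+2e^{-c\min\{x^2/m,\,x\}}.$$
Take $x=\kappa/(4\varepsilon)\ge3mD/68$. With probability at least $1-CNe^{-cmD}$, we obtain $\|\varepsilon Kg+\kappa\mathbf 1\|_\infty\le\kappa/4$.

*Step 4: conclusion.* On this event, (6), (7) and $\Delta\le h\le\kappa$ give
$$\|\hat\theta\|_\infty\le\tfrac54\kappa+\tfrac19(\kappa+\|\hat\theta\|_\infty).$$
Hence $\|\hat\theta\|_\infty\le2\kappa$. Using (6) once more,
$$\hat\theta_i\le-\tfrac34\kappa+\tfrac13\kappa\le-\sqrt{mD}/41 .\qquad∎$$

**Lemma 2.** *Let $w_i=w-\frac B2s_ie_1$ with $\sum_is_i=0$, and put $\varepsilon=1/(2\sqrt D)$. Run one round in which user $i$ has the feature $\frac12s_ie_1+\varepsilon e_0$. Then (3) holds with $h=B\sqrt D/32$, with probability at least $1-1/T$.*

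*Proof.* The reward vector is $z=(\varepsilon\Delta-B/4)\mathbf 1+\zeta$, with $\zeta\sim\mathcal N(0,I)$. Put $S=\operatorname{diag}(s_i)$. Then
$$\hat\theta=\varepsilon K\Gamma^{-1}z,\qquad\Gamma=I+\tfrac14SKS+\varepsilon^2K .$$
The signs sum to zero, so $SKS\mathbf 1=b\mathbf 1$. Thus $\mathbf 1$ is an eigenvector of $\Gamma$ with eigenvalue at most $3/2$. Since $\varepsilon\Delta\le B/16$,
$$\mathbb E\hat\theta_i\le-\frac{\sqrt D}2\cdot\frac23\cdot\frac{3B}{16}=-2h .$$
From $\Gamma\succeq I$ and $\Gamma\succeq\varepsilon^2K$ we get
$$\operatorname{Cov}(\hat\theta)=\varepsilon^2K\Gamma^{-2}K\preceq\varepsilon^2K\Gamma^{-1}K\preceq K .$$
Each $\hat\theta_i$ is therefore Gaussian with variance at most 1. So (3) fails with probability at most $Ne^{-h^2/2}\le1/T$. ∎

**Lemma 3.** *Under the hypotheses of Theorem 3, with probability at least $1-2/T$, at all times and for all $i$ and $x$,*
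$$|x^\top(\hat w_i-w_i)|\le4\sqrt D(\rho+B)\,\|x\|_{\Sigma_i}.$$
*For $\gamma\le1/2$, the projected estimate satisfies this bound with $D$ replaced by 1.*

*Proof.* Let $\xi_i=\sum\phi\epsilon$, summed over the observations of user $i$. Apply (4) to each user with $\lambda=1/b$, and to the joint regression of Appendix A.2 with $\lambda=1$. For any $\vartheta$ that represents the true weights, $\hat\vartheta-\vartheta=W^{-1}(\sum\psi\epsilon-\vartheta)$. So with probability at least $1-(N+1)/T^2$,
$$\|\xi_i\|_{V_i^{-1}}\le\rho\quad\text{for all }i,\qquad\|\hat\vartheta-\vartheta\|_W\le\sqrt{2N}\rho+\|\vartheta\|.\tag{8}$$

Suppose $\gamma\le1/2$. By (2), $\hat w_i-w_i=V_i^{-1}\big(\xi_i+(\hat\mu-w_i)/b\big)$. The matrix $V_i^{-1}$ is the posterior covariance given $w_{pop}$, so $V_i^{-1}\preceq\Sigma_i$. Also $V_i^{-1}\preceq bI$. Hence
$$|x^\top(\hat w_i-w_i)|\le\big(\rho+\sqrt2(\|\hat\mu\|+B)\big)\|x\|_{\Sigma_i}.\tag{9}$$
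After projection, $\|\hat\mu\|\le B$, and the second claim follows.

Without projection, choose $\vartheta_0=0$ and $\vartheta_i=w_i/\sqrt b$, so that $\|\vartheta\|\le\sqrt{2N}B$. Since $W\succeq I$, (8) gives
$$\|\hat\mu\|=\sqrt\gamma\,\|\hat\vartheta_0\|\le\sqrt{2N\gamma}\,(\rho+B)\le\sqrt{2D}\,(\rho+B).$$
Substituting into (9) proves the first claim for $\gamma\le1/2$.

Finally, suppose $\gamma>1/2$ and all users have weight vector $w$. Choose $\vartheta_0=w/\sqrt\gamma$ and $\vartheta_i=0$. By (8), Cauchy–Schwarz and $N\le2D$, the error is at most $(2\sqrt D\rho+\sqrt2B)\|x\|_{\Sigma_i}$. ∎

## C Empirical Bayes

Consider data in which $M\ge2$ users have $k$ observations each with feature 1, and all other observations have feature 0. Let $\bar y_i$ be these users' means over their $k$ observations, and let $\bar y$ be the average of the $\bar y_i$. Define the between-user mean square
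$$s_B^2=\frac{k}{M-1}\sum_i(\bar y_i-\bar y)^2 .$$
The remaining $\nu\ge1$ orthonormal coordinates of the reward vector are the within-user contrasts and the rewards with feature 0. Let $s_W^2$ be their mean square.

**Lemma 4.** *Suppose $0<s_B^2\le s_W^2\le2$, $|\bar y|\le\sigma_w$ and $\omega:=Mk\sigma_w^2\ge2$. Then every maximizer of the marginal likelihood has $\hat\sigma_u^2=0$. If also $\bar y<0$, every decision with $x_t=1$ has $\Lambda_t\le\bar y\sqrt{Mk}/2$.*

*Proof.* Put $V=\sigma^2+k\sigma_u^2$. Up to a constant, minus twice the log-likelihood is $F(V)+G(\sigma^2)$, where
$$F(V)=(M-1)\Big(\log V+\frac{s_B^2}V\Big)+\log(V+\omega)+\frac{Mk\bar y^2}{V+\omega},\qquad G(x)=\nu\Big(\log x+\frac{s_W^2}x\Big).$$
Both functions tend to infinity at 0 and at infinity, so a minimum over $0<\sigma^2\le V$ exists. Since $Mk\bar y^2\le\omega$, the function $F$ is strictly increasing on $[s_B^2,\infty)$.

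Suppose a minimizer had $\sigma^2<V$. Then $G'(\sigma^2)=0$, so $V>\sigma^2=s_W^2\ge s_B^2$. Decreasing $V$ would lower the objective, a contradiction. Hence $\hat\sigma_u^2=0$. As $F+G$ increases beyond $s_W^2$, we also have $\hat\sigma^2\le2$.

All users now share one posterior, for which
$$\Lambda_t=\bar y\sqrt{\frac{Mk}{\hat\sigma^2}}\sqrt{\frac{\omega}{\omega+\hat\sigma^2}}.$$
The claim follows from $\hat\sigma^2\le2\le\omega$. ∎

We use two further facts. First, by the central limit theorem, for large $N$ and $M\in[N/3,2N/3]$,
$$\Pr\big(\chi^2_{M-1}/(M-1)\le1-5/\sqrt N\big)\ge c.\tag{10}$$
Second, running means of i.i.d. variables form a reverse martingale. For i.i.d. standard normal $X_l$, Doob's inequality therefore gives
$$\Pr\Big(\sup_{\nu\ge N/3}\Big|\frac1\nu\sum_{l\le\nu}X_l^2-1\Big|>\frac4{\sqrt N}\Big)\le\frac{2}{(N/3)(16/N)}=\frac38.\tag{11}$$

### C.1 Proof of Theorem 4

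In the first round, users are treated independently with probability $1/2$. Condition on a treated set of size $M\in[N/3,2N/3]$; such a set occurs with probability tending to 1. Define $\bar y$ and $s_B^2$ from this round, with $k=1$. The following five events are independent, and each has probability at least $c$.

1. $w_{pop}\in[-\frac34\tau,-\frac12\tau]$ and $|\bar y-w_{pop}|\le\tau/4$. Here $\bar y-w_{pop}$ has variance $(1+\tau^2)/M=o(\tau^2)$.
2. $s_B^2\le1-4/\sqrt N$. This follows from (10), since $s_B^2\sim(1+N^{-1/2})\chi^2_{M-1}/(M-1)$.
3. The deviation in (11) does not occur for the following sequence: the first-round noise terms of the untreated users, followed by all later noise terms.
4. At least $N/30$ untreated users have $u_i\ge\tau$. This uses $\Phi(-1)>1/10$.
5. $Z_t\le2\sqrt{\log T}$ at all times after the first round.

Assume all five events hold. As long as no one has been treated since the first round, Lemma 4 applies at each update. It gives
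$$\Lambda_t\le-\tau\sqrt M/8\le-N^{1/4}/14\le-2\sqrt{\log T}.$$
By (1) and induction, no one is treated again. The users in event 4 have $w_i\ge\tau/4$ and are never treated. Hence $\mathcal R(T)\ge\tau T/120$.

Now hold the hyper-parameters at their true values, so that the posterior is exact. Condition on the earlier rounds. Let $s$ be the posterior standard deviation of $w_i$, and let $p=\Phi(\Lambda_t)$ be the treatment probability. The expected regret of the decision is $p\,\mathbb Ew_i^-+(1-p)\,\mathbb Ew_i^+$.

If $\Lambda_t\ge0$, this is at most the mean distance between two independent posterior draws, which is at most $2s\le4ps$. If $\Lambda_t<0$, then $\mathbb Ew_i^-\le s(|\Lambda_t|+1)$ and $\mathbb Ew_i^+\le ps$. Treating the case $\Lambda_t<-2\sqrt{\log T}$ by the Gaussian tail bound, the expected regret is always at most $Cps\sqrt{\log T}+C/T$.

A user with $k$ earlier treatments has $s^2\le1/(1+k)$. So the expected sum of $ps$ over all decisions is at most $2N\sqrt n=2\sqrt{NT}$. ∎

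### C.2 Proof of Theorem 5

Put $v_*=\frac1{24}\sqrt{T/\log T}$. One of the following two cases holds.

**Case 1: at least $T/4$ times $t>T/2$ have $v_t\le v_*$.** A first cohort of $M=N/2$ users has $w_i=-1/2$. It occupies the first half of the study, with feature 1 under both actions. A second cohort has $w_i=1/2$ and occupies the second half. Its feature is $\phi_{t,a}=a$ when $v_t\le v_*$, and zero otherwise.

Take $k=n$. By independence, (10) and (11), the following events hold together with probability at least $c$:

- $\bar y\in[-1,-1/4]$ and $s_B^2\le1-4/\sqrt N$;
- the deviation in (11) does not occur for the first cohort's within-user contrasts, followed by all later noise terms;
- $Z_t\le2\sqrt{\log T}$ for all $t>T/2$.

Until an observation in the second cohort has feature 1, Lemma 4 gives $\Lambda_t\le-\sqrt T/12=-2v_*\sqrt{\log T}$ whenever $x_t=1$. By (1), no such observation ever occurs. The regret is at least $T/8$.

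**Case 2: at least $T/4$ times $t>T/2$ have $v_t>v_*$.** Users take turns, and all have $w_i=\Delta:=1/(120\sqrt{\log T})$. The feature is 1 under both actions in the first half, and $2a-1$ in the second half. The likelihood depends only on the signed rewards $\phi_{t,A_t}R_t$, which are i.i.d. $\mathcal N(\Delta,1)$.

With probability at least $1/2$, two events hold. First, every user's running mean is at most $2\Delta$ throughout the second half; this uses $n\ge C\log^2T$. Second, the within-user sum of squares at time $T/2$, which is $\chi^2_{T/2-N}$, is at least $T/4$. This sum cannot decrease later. Assume both events.

For any hyper-parameters, $\hat w_i$ is a nonnegative combination of the user means with total weight at most 1. So $\hat w_i\le2\Delta$.

Let $y$ be the vector of signed rewards and $\Gamma$ its fitted marginal covariance. Stationarity of the likelihood in $\sigma^2$ gives $\operatorname{tr}\Gamma^{-1}=\|\Gamma^{-1}y\|^2$. The left side is at most $T/\hat\sigma^2$. The matrix $\Gamma$ acts as $\hat\sigma^2I$ on the within-user contrasts, so the right side is at least $T/(4\hat\sigma^4)$. Hence $\hat\sigma^2\ge1/4$.

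A Gaussian posterior variance is monotone in the prior covariance. The posterior variance of $w_i$ is therefore at least its value at $\sigma_u^2=0$, which is at least $1/(5T)$. When $t>T/2$ and $v_t>v_*$, we conclude that
$$\Lambda_t\le2\Delta\sqrt{5T}\le v_*<v_t .$$
Each such decision is wrong with probability at least $\Phi(-1)$, at a cost of $2\Delta$. The expected regret is at least $cT/\sqrt{\log T}$. ∎
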